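# Exact levels for Silverman's test in severely ill-posed deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the critical bandwidth test of the hypothesis that a density has at most $j$ modes, for observations contaminated by errors of known distribution. Without errors, the bootstrap behind this test is known to be inconsistent. We show that severe ill-posedness can remove this defect. For a class of symmetric errors whose characteristic function decays faster than any power but more slowly than the normal one, the uncalibrated test has asymptotically exact level for every $j$, provided that the region of interest contains stationary points and that they are nondegenerate and interior. The limit law of the critical bandwidth is expressed through Kepler's equation. For normal errors, where the test is undefined, we give a version with a spectral cut-off. It is asymptotically exact at each fixed density with at most $j$ modes, with no smoothness assumption, if the end points of the region avoid finitely many points. Finally, we show by example that the uncalibrated test can have trivial power against detectable alternatives.

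## 1. Introduction

Silverman's test [14] rejects the hypothesis of at most $j$ modes if a kernel estimate needs an unusually large bandwidth to have at most $j$ modes. For direct observations this critical bandwidth is of order $n^{-1/5}$ [12], and the bootstrap does not estimate its distribution consistently [8, 9]. Hall and York [9] therefore calibrated the test for $j=1$. Shoulders require a different calibration [7], and flat regions cause further difficulties [11]. For general $j$, a calibrated excess mass test is available under nondegeneracy conditions [1].

Bissantz and Holzmann [5] observe that the deconvolution estimator with normal kernel inherits the causality of the Gaussian scale space [6], and they use the resulting 'Silverman test for deconvolution' [4]. They also point out that the estimator exists for most error densities but not for the normal one, and that supersmooth errors change the asymptotics of kernel estimators qualitatively. Yet their data analysis uses Laplace errors and a calibration constant. To our knowledge, the level of the test has not been studied for supersmooth errors. The multiscale theory of [13] likewise concerns polynomial decay.

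We ask what happens to the miscalibration when the problem is severely ill-posed. The answer is that it disappears at nondegenerate densities. The stochastic error of the estimator becomes locally a sinusoid. For kernels with compactly supported Fourier transform this phenomenon is due to van Es and Uh [16] and van Es and Gugushvili [15], and we build on their idea. The smoothing in the resampling step erases this sinusoid, so that the bootstrap estimator no longer inherits the noise of the original sample.

Section 2 defines the test and collects some tools. Section 3 treats errors which are less smooth than the normal density, and section 4 treats normal errors. Power is considered in section 5, and section 6 contains a discussion.

## 2. The Silverman test for deconvolution

### 2.1. Definition of the test

We observe i.i.d. variables $Y_1,\dots,Y_n$ with density $g=f*\psi$, where $\psi$ is known. Let $\Phi_n$ be the empirical characteristic function, $\phi_h$ the $N(0,h^2)$ density and $f_h=f*\phi_h$. Put

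$$\hat f_h(x)=\frac1{2\pi}\int_{|t|\le T}e^{-itx-h^2t^2/2}\,\frac{\Phi_n(t)}{\Phi_\psi(t)}\,dt .$$

The estimator in [5] has $T=\infty$. For every $T$, both $\hat f_h$ and $f_h$ solve the heat equation with time $h^2$.

Fix a bounded open interval $I$, the region of interest, and any $\bar h>0$. Let $N_n(h)$ be the number of modes of $\hat f_h$ in $I$. Since modes can enter $I$ from outside, we follow [8] and define the critical bandwidth as a supremum,

$$H_n=\sup\{h\le\bar h:N_n(h)>j\},\qquad \sup\emptyset=0.$$

A bootstrap sample is obtained by resampling the $Y_l$ and adding independent $N(0,\tau^2)$ variables, without rescaling. Silverman's choice is $\tau=H_n$. Marking bootstrap quantities by a star, we have

$$E^*\hat f^*_h=\hat f_{\sqrt{h^2+\tau^2}}. \tag{1}$$

The test rejects if $p_n=P^*(H_n^*>H_n)\le\alpha$, where $0<\alpha<1$.

We say that $f$ *has at most $j$ modes* if there are points $y_1<\dots<y_K$, with $K\le 2j-1$ odd, such that $f$ is alternately non-decreasing and non-increasing on the $K+1$ open intervals which they determine. Jumps, poles and flat parts are allowed.

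Below, $c$ and $C$ are positive constants which may change from line to line. Limit statements about bootstrap quantities are conditional on the data and hold in probability.

### 2.2. Zeros of solutions of the heat equation

We use three classical facts; see [10] for the first and [2, 3] for the others. Here $U(x,t)$ is a real analytic solution of the heat equation with $U(\cdot,t)\not\equiv0$.

* **(S1)** Convolution with $\phi_h$ does not increase the number of sign changes on $\mathbb R$.
* **(S2)** Let $U(\cdot,t_0)$ have a zero of order $r\ge2$ at $x_0$. For $t\neq t_0$ close to $t_0$, the zeros near $x_0$ are simple. There are $r$ of them if $t<t_0$, and at most one if $t>t_0$.
* **(S3)** If $U$ does not vanish at the end points of an interval during some time span, the number of sign changes in the interval is non-increasing in $t$. It is constant if all zeros stay simple.

**Lemma 1.** *Let $f$ have at most $j$ modes. Then $f_h'$ has at most $2j-1$ real zeros, counted with multiplicity. For small $h$ the zeros are simple and constant in number, and each converges in $[-\infty,\infty]$ as $h\to0$.*

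We call these limits the *turning points* of $f$.

**Proof.** Apply (S1) to the derivative of $\min(f,B)$ and let $B\to\infty$. This shows that $f_h'$ has at most $2j-1$ sign changes. Their number is monotone in $h$, hence constant for small $h$. By (S2), the number of zeros with multiplicity is at most the number of sign changes at slightly smaller bandwidths. This proves everything except convergence.

Let $x$ be neither one of the $y_i$ nor the midpoint of a maximal interval on which $f$ is a.e. constant. This excludes countably many points. By piecewise monotonicity, $D(r)=f(x+r)-f(x-r)$ vanishes a.e. on some $(0,r_0)$, $r_0\ge0$, and has a strict sign on some $(r_0,r_1)$. Hence

$$f_h'(x)=h^{-2}\int_0^\infty r\phi_h(r)D(r)\,dr\ne0$$

for all small $h$. The zeros are continuous in $h$ and eventually avoid each point of a dense set, so they converge. ∎

The next lemma reduces the study of $H_n$ to one bandwidth at a time. It applies equally to $\hat f^*$.

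**Lemma 2.** *Let $f$ have at most $j$ modes and let $0<h_1<\delta<\bar h$. Then $N_n(h_1)>j$ implies $H_n>h_1$. The converse holds if*

1. *$\hat f_h'$ does not vanish on $\partial I$ for $h_1\le h\le\delta$, and*
2. *$\|\hat f'_{\delta/2}-f'_{\tilde h}\|_\infty<\epsilon$ for some $\tilde h\in[\delta/2,2\bar h]$, where $\epsilon>0$ depends only on $f,j,I,\delta,\bar h$.*

**Proof.** Sign changes persist under small changes of $h$, which gives the first claim. By condition 1 and (S3), $N_n$ is non-increasing on $[h_1,\delta]$. For $\delta\le h\le\bar h$, convolving condition 2 with a normal density shows that $\hat f_h'$ is within $C\epsilon$ in $C^{2j}$ of some $f'_{h'}$ with $h'\in[\delta,3\bar h]$. By lemma 1, Rolle's theorem and compactness, it has at most $2j-1$ zeros in $I$ if $\epsilon$ is small. Thus $N_n(h)\le j$. ∎

### 2.3. Kepler's equation and the p-value

For $\vartheta\in\mathbb R$ let $r(\vartheta)=(1+u^2)^{1/2}$, where $u$ is the unique solution of $u-\arctan u=\vartheta$. To a complex number $w=-iRe^{i\theta}$, $R\ge0$, we attach the list

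$$\mathcal V(w)=\big(R/r(\theta+2\pi l)\big)_{l\in\mathbb Z}.$$

**Lemma 3.** *Fix $s\in\mathbb R$. For $w=0$ and for almost every $w\in\mathbb C$, the function $u+e^{-s}\operatorname{Re}(we^{-iu})$ has only simple zeros, and their number is $1+2\,\#\{v\in\mathcal V(w):v>e^s\}$.*

**Proof.** With $\rho=e^{-s}R$, the zeros solve Kepler's equation $F(u):=u-\rho\sin(u-\theta)=0$. They lie in $[-\rho,\rho]$, and for $\rho<1$ there is exactly one. A zero is multiple if and only if also $\rho\cos(u-\theta)=1$. This means that $\rho^2=1+u^2$ and $u-\arctan u\in\theta+2\pi\mathbb Z$.

If $\theta\notin\pi\mathbb Z$, these thresholds for $\rho$ are distinct, and $u\neq0$ at the multiple zero. There $F_{uu}=u$ and $F_\rho=-u/\rho$ have opposite signs. So two zeros are born whenever $\rho$ increases through a threshold. ∎

**Lemma 4.** *Let $\bar G$ decrease continuously and strictly from 1 to 0 on $(0,\infty)$. Let $h(s)^2=h_n^2+2s/\omega_n^2$ for deterministic $h_n,\omega_n$, and suppose that for some $\kappa>0$ and every $s$*

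$$P(H_n>h(s))\to\bar G(e^s),\qquad P^*(H_n^*>h(s))\to\bar G(\kappa e^s).$$

*Then $P(p_n\le\alpha)\to\bar G(\bar G^{-1}(\alpha)/\kappa)$.*

**Proof.** By monotonicity and continuity the convergence is uniform in $s$. Hence $p_n=\bar G(\kappa V_n)+o_P(1)$, where $V_n=\exp(\omega_n^2(H_n^2-h_n^2)/2)$ has limiting survival function $\bar G$. ∎

Any positive, positively homogeneous function of degree one of a centred Gaussian vector has such a survival function, as is seen in polar coordinates.

## 3. Errors less smooth than the normal density

### 3.1. The limit law and the level

**Assumption 1** (Errors). The density $\psi$ is symmetric, $\Phi_\psi>0$, and

$$\Phi_\psi(t)\sim C\exp\Big(-\int_1^t\beta(s)\,\frac{ds}s\Big),\qquad t\to\infty.$$

Here $\beta>0$ is non-decreasing and unbounded, and $\beta(t)/t^q$ is non-increasing for some $q\in(0,2)$.

The function $\beta$ is a local degree of ill-posedness. A constant $\beta$ would give the ordinary smooth case, and we allow arbitrarily slow growth.

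**Assumption 2** (Null density). The density $f$ has at most $j$ modes. For some odd $k$, it is $C^{k+1}$ near $\bar I$, and $f'$ has $d\ge1$ zeros $x_1,\dots,x_d$ in $\bar I$, all in $I$ and all of order exactly $k$.

The nondegenerate case is $k=1$. Let $m\le j$ be the number of modes among the $x_i$, and put $c_i=f^{(k+1)}(x_i)/(k-1)!!$, with $0!!=1$. Define $\omega_n$ and $h_n$ by

$$h_n=\frac{\beta(\omega_n)^{1/2}}{\omega_n},\qquad n=\frac2\pi\,\omega_n^4h_n^{2-2k}\int_0^\infty\frac{e^{-h_n^2t^2}}{\Phi_\psi(t)^2}\,dt. \tag{2}$$

The right-hand side of the second equation increases continuously to infinity in $\omega_n$. So the solution is unique for large $n$, and $\omega_n\to\infty$, $h_n\to0$, $\omega_n^4=O(n)$.

The density $g$ is bounded and uniformly continuous. Also $g(x_i)>0$, since $\psi$ is continuous with $\psi(0)>0$.

**Theorem 1.** *Suppose that assumptions 1 and 2 hold, and take $T=\infty$, $\tau=H_n$. Let $\zeta_1,\dots,\zeta_d$ be independent centred circular complex normal variables with $E|\zeta_i|^2=g(x_i)$. Let $V$ be the $(j-m+1)$th largest entry of the combined lists $\mathcal V(\zeta_i/c_i)$, and put $\bar G(v)=P(V>v)$. Then*

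$$\beta(\omega_n)\,(H_n/h_n-1)\to\log V\quad\text{in distribution},$$

$$P(p_n\le\alpha)\to\bar G\big(2^{-(k-1)/2}\,\bar G^{-1}(\alpha)\big).$$

*In particular, the asymptotic level equals $\alpha$ if $k=1$ and exceeds $\alpha$ if $k\ge3$.*

Note that exactness also holds if $f$ has fewer than $j$ modes.

**Example 1.** Let $\Phi_\psi>0$ and $\Phi_\psi(t)\sim Ct^{\gamma_0}e^{-bt^\gamma}$ with $0<\gamma<2$. This covers the logistic, Student, Cauchy and other non-normal symmetric stable laws. Assumption 1 holds with $\beta(t)=b\gamma t^\gamma-\gamma_0$ for large $t$. From (2) and (3) below,

$$\omega_n^\gamma\sim\frac{\log n}{b(2-\gamma)},\qquad\beta(\omega_n)\sim\frac{\gamma\log n}{2-\gamma},\qquad h_n\asymp(\log n)^{1/2-1/\gamma}.$$

For $j=1$ the limit law is explicit:

$$\bar G(v)=\frac1\pi\int_0^{u_0}\exp\Big(-\frac{c_1^2v^2(1+u^2)}{g(x_1)}\Big)\frac{u^2}{1+u^2}\,du,$$

where $u_0\approx4.493$ solves $u-\arctan u=\pi$. For a quartic top ($k=3$), a nominal level of $0.05$ gives an asymptotic level of about $0.29$.

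### 3.2. Proof of theorem 1

Write $\omega=\omega_n$, $\beta_n=\beta(\omega)=h_n^2\omega^2$, $\Psi(t)=e^{-h_n^2t^2/2}/\Phi_\psi(t)$ and $h(s)^2=h_n^2+2s/\omega^2$.

*Step 1: the multiplier concentrates at $\omega$.* Put $\mu_n(v)=\Psi(\omega+v/h_n)/\Psi(\omega)$ for $v>-\beta_n^{1/2}$, and $\mu_n(v)=0$ otherwise. We claim that

$$\mu_n(v)\le Ce^{-cv^2}, \tag{3}$$

and that every subsequence has a further one along which $\mu_n$ converges pointwise to a continuous positive function.

For $t=\omega y\ge1$, $\Psi(t)$ equals $e^{\Gamma(y)}$ up to a factor which is bounded above and below and converges as $t\to\infty$. Here $\Gamma'(y)=(\beta(\omega y)-\beta_ny^2)/y$. By assumption 1, $\beta(\omega y)$ lies between $\beta_n$ and $\beta_ny^q$. Therefore

$$\Gamma(y)-\Gamma(1)\le\beta_n\int_1^y(z^{q-1}-z)\,dz\le-c\beta_n(y-1)^2,\qquad|\Gamma'(y)|\le\beta_n\frac{|y^2-1|}y.$$

With $y=1+v\beta_n^{-1/2}$, the first bound gives (3); for $t<1$ use $\Psi(t)\le C\Psi(1)$. The second bound gives equicontinuity in $v$ on compact sets, and the claim follows.

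*Step 2: the noise is locally a sinusoid.* In this step the sampling density may depend on $n$, as long as it converges uniformly to $g$. For a function $Q$ define

$$L_Q(x)=\frac{-i\omega^2h_n^{1-k}}{\pi\sqrt n}\int_0^\infty e^{-itx}Q(t/\omega)\Psi(t)\,dt,\qquad Z_Q(x)=\frac1{\sqrt n}\sum_l\big(L_Q(x-Y_l)-EL_Q(x-Y_l)\big).$$

The normalized noise is

$$\mathcal E_s:=\omega h_n^{1-k}\big(\hat f'_{h(s)}-E\hat f'_{h(s)}\big)=\operatorname{Re}Z_{Q_s},\qquad Q_s(y)=ye^{-sy^2}.$$

By (2) and Plancherel's theorem, $\|L_1\|_2=1$ and

$$\sup_xE|Z_Q(x)|^2\le C\|L_Q\|_2^2=C\,\frac{\int|Q(1+v\beta_n^{-1/2})|^2\mu_n(v)^2\,dv}{\int\mu_n(v)^2\,dv}. \tag{4}$$

The $r$th derivative of $u\mapsto Z_{Q_s}(z+u/\omega)$ is $Z_Q(z)$ with $Q(y)=(-iy)^re^{-iuy}Q_s(y)$. Apply (4) to $Q$ and to $Q-Q(1)$ for $r\le2$, and use (3) and Sobolev's inequality. For any deterministic sequence $z$ we obtain

$$E\sup_{|u|\le1}\mathcal E_s(z+u/\omega)^2\le C, \tag{5}$$

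$$\mathcal E_s(z+u/\omega)-e^{-s}\operatorname{Re}\big(Z_1(z)e^{-iu}\big)\to0\quad\text{in }C^1_{\rm loc},\text{ in probability}. \tag{6}$$

Further, $L_1(x)=h_n^{-1/2}e^{-i\omega x}\lambda_n(x/h_n)$. By step 1, the functions $\lambda_n$ are uniformly bounded and relatively compact in $L^2$, with norm one. Let $z_i\to x_i$. Then $E|L_1(z_i-Y)|^2\to g(x_i)$. Since $\omega h_n\to\infty$, the Riemann–Lebesgue lemma gives $EL_1(z_i-Y)^2\to0$. The means and the mixed moments for different $i$ tend to zero, because $|L_1|^2$ concentrates at the origin. Finally, $\|L_1\|_\infty=O(\omega^{1/2})=o(\sqrt n)$. By Lindeberg's theorem,

$$(Z_1(z_i))_{i\le d}\to(\zeta_i)_{i\le d}\quad\text{in distribution}. \tag{7}$$

Step 1 and (2) also yield the global bound

$$E\|\hat f'_{h(s)}-E\hat f'_{h(s)}\|_\infty\le\frac{C\omega\Psi(\omega)}{h_n\sqrt n}\le\frac{Ch_n^{k-3/2}}{\omega}\to0. \tag{8}$$

*Step 3: the signal is locally linear.* Let $Z$ be standard normal. Taylor's formula shows that, as $h\to0$,

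$$h^{-k}f_h'(x_i+hv)\to f^{(k+1)}(x_i)\,E(v+Z)^k/k!$$

locally uniformly, with all derivatives in $v$. The limit has a simple zero at $v=0$ with slope $c_i$.

Near $x_i$, $f''$ has one sign and $|f''(x)|\ge c|x-x_i|^{k-1}$. So $|f_h''|\ge ch^{k-1}$ on a fixed neighbourhood of $x_i$. Hence $f_h'$ has exactly $d$ zeros $z_i(h)=x_i+o(h)$ in $\bar I$, and $\partial z_i/\partial(h^2)=-f_h'''/(2f_h'')=O(1/h)$.

Let $\varrho\in\{1,\sqrt2\}$, $z_i=z_i(\varrho h_n)$ and $h^2=\varrho^2h_n^2+O(\omega^{-2})$. Then $z_i(h)-z_i=o(1/\omega)$. Writing $\Delta(x)=\omega\min_i|x-z_i|$, we get

$$\omega h_n^{1-k}f_h'(z_i+u/\omega)\to\varrho^{k-1}c_iu\ \text{ in }C^1_{\rm loc},\qquad\omega h_n^{1-k}|f_h'(x)|\ge c\Delta(x)\ \text{ if }x\in\bar I,\ \Delta(x)\ge1. \tag{9}$$

*Step 4: counting modes.* Take $\varrho=1$. By (5), (9) and Chebyshev's inequality, $\hat f'_{h(s)}$ has a zero in $\bar I$ with $\Delta(x)\ge R$ with probability at most $C\sum_{l\ge R}l^{-2}$. On the remaining set, (6), (7) and (9) give joint $C^1$ convergence to the functions $c_iu+e^{-s}\operatorname{Re}(\zeta_ie^{-iu})$. By lemma 3, $N_n(h(s))$ converges in distribution to

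$$m+\sum_i\#\{v\in\mathcal V(\zeta_i/c_i):v>e^s\}.$$

This exceeds $j$ exactly when $V>e^s$.

Convolution contracts the supremum norm, so (8) gives $\sup_{h\ge h(s)}\|\hat f_h'-f_h'\|_\infty\to0$ in probability. Since $f'\neq0$ on $\partial I$, lemma 2 applies with a small fixed $\delta$. Thus $P(H_n>h(s))\to\bar G(e^s)$, which is the first assertion.

*Step 5: the bootstrap.* We now know that $H_n^2=h_n^2+O_P(\omega^{-2})$. The resampling density differs from $g*\phi_{H_n}$ by $O_P(n^{-1/2}h_n^{-1})$ in supremum norm. It therefore converges uniformly to $g$, and step 2 applies to the resample. By (1), with $\tilde h^2=h(s)^2+H_n^2$,

$$\hat f^{*\prime}_{h(s)}=f'_{\tilde h}+\big(\hat f'_{\tilde h}-f'_{\tilde h}\big)+\big(\hat f^{*\prime}_{h(s)}-E^*\hat f^{*\prime}_{h(s)}\big).$$

The first term obeys (9) with $\varrho=\sqrt2$, and the third obeys (5)–(8). It remains to show that the second, inherited term is negligible.

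For large $B$, we have $|\tilde h^2-2h_n^2|\le B/\omega^2$ with probability close to one. Put $s_0=\beta_n/2-B$, so that $h(s_0)^2=2h_n^2-2B/\omega^2$. Since $\sup_{y\ge0}(1+y)Q_{s_0}(y)\to0$, formula (4) shows that (5) holds for $\mathcal E_{s_0}$ with $o(1)$ in place of $C$. Summing over intervals of length $1/\omega$ gives

$$E\sup_{x\in\mathbb R}\frac{\mathcal E_{s_0}(x)^2}{(1+\Delta(x))^2}\to0.$$

The normalized inherited term is the convolution of $\mathcal E_{s_0}$ with a normal density of variance between $B/\omega^2$ and $3B/\omega^2$. So this term, and its derivative divided by $\omega$, are $o_P(1)(1+\Delta(x))$ uniformly in $x$. Its unnormalized supremum norm tends to zero by (8).

Step 4 now applies with $2^{(k-1)/2}c_i$ in place of $c_i$. It yields $P^*(H_n^*>h(s))\to\bar G(2^{(k-1)/2}e^s)$, and lemma 4 finishes the proof. ∎

## 4. Normally distributed errors

### 4.1. A test which needs no smoothness of the density

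Let $\psi=\phi_\sigma$. For $T=\infty$ the estimator does not exist when $h<\sigma$. A finite $T$ repairs this, and $\hat f_h$ remains a solution of the heat equation. We also smooth the resample less than Silverman does: enough to erase the inherited noise, but not enough to change the signal. Specifically, take

$$\eta=\sigma(\log n)^{-1/8},\qquad T^2=\frac{\log n}{\sigma^2-\eta^2},\qquad\tau=\sigma(\log n)^{-2/5}. \tag{10}$$

Thus $\eta^2\asymp T^{-1/2}$ and $\tau\asymp T^{-4/5}$.

**Theorem 2.** *Let $\psi=\phi_\sigma$, and choose $T$ and $\tau$ as in (10). Let $f$ be any density with at most $j$ modes, and suppose that neither end point of $I$ is one of its at most $2j-1$ turning points. Then $H_n/\eta\to1$ in probability, and $P(p_n\le\alpha)\to\alpha$.*

The same test is therefore exact at densities with shoulders, plateaus, jumps or poles, and at densities which are monotone on $I$.

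### 4.2. An inequality for smoothed densities

The following lemma replaces step 3 above. It says that $f_h'$ is nearly affine on scales much smaller than $h^2$, whatever the regularity of $f$.

**Lemma 5.** *Let $f$ have at most $j$ modes, let $J$ be a compact interval, and put $S_h=f_h'$. There are $C,\delta_0>0$ such that for $x\in J$ and $h\le\delta_0$*

$$h^4|S_h''(x)|+h^6|S_h'''(x)|\le C\big(|S_h(x)|+h^2|S_h'(x)|\big).$$

**Proof.** Let $\Pi(z)=\prod_{i\le K}(z-y_i)$. The tempered distribution $\nu=-\Pi f'$ is non-negative, as is seen by truncating $f$. It is therefore a measure of polynomial growth. For $x\in J$ and $h\le1/4$ we have

$$\int e^{(z-x)^2}\phi_h(z-x)\,\nu(dz)\le C\int\phi_h(z-x)\,\nu(dz). \tag{11}$$

Indeed, if $\nu\ne0$, choose $B$ with $\inf_{x\in J}\nu[x-B,x+B]>0$. The right-hand integral is at least $c\phi_h(B)$. For $|w|>B$ we have $\phi_h(w)\le\phi_h(B)e^{-2(w^2-B^2)}$, so this range contributes at most $C\phi_h(B)$ on the left. For $|w|\le B$ the extra factor is bounded.

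Define

$$\ell(G)=\langle f',\phi_h(\cdot-x)G(\cdot-x)\rangle,\qquad\|\ell\|=\max_{0\le r\le K}|\ell(w^r)|.$$

Put $U(v,t)=\ell(G_{v,t})$, where

$$G_{v,t}(w)=(1+h^2t)^{-1/2}\exp\Big(\frac{tw^2+2vw-h^2v^2}{2(1+h^2t)}\Big).$$

For real arguments, $U(v,t)=S_{h\sqrt{1+h^2t}}(x+h^2v)$, so $U_t=U_{vv}/2$. Moreover, $U$ is holomorphic for complex $|v|,|t|<1$, and there $G_{v,t}$ and its first $K$ derivatives are bounded by $Ce^{w^2}$.

Newton interpolation at the nodes $y_i-x$ gives $G_{v,t}(w)=P(w)+\Pi(x+w)G_1(w)$. Here $P$ has degree less than $K$ and bounded coefficients, and $|G_1(w)|\le Ce^{w^2}$. By (11),

$$|U(v,t)|\le C\|\ell\|+C\,|\ell(\Pi(x+\cdot))|\le C\|\ell\|.$$

In particular $\|\ell\|>0$, and the functions $U/\|\ell\|$ form a normal family. Since $\ell(w^r)=\partial_v^r[e^{h^2v^2/2}U(v,0)]_{v=0}$, no limit of this family vanishes identically at $t=0$. By Cauchy's estimates, the left-hand side in the lemma is at most $C\|\ell\|$.

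If the lemma were false, some limit $U_\infty$, taken along $h\to0$, would thus have a multiple zero at the origin. By (S2) there is a small rectangle such that $U_\infty$ has no zeros on its lateral sides, only simple zeros at its initial and final times, and fewer at the final time. The approximating functions $U$ share these properties. By (S3) they have a multiple zero in the rectangle, which contradicts lemma 1. ∎

### 4.3. Proof of theorem 2

Let $J$ contain a neighbourhood of $\bar I$. Fix $\delta<\min(\delta_0,\bar h,\sigma/2)/2$ so small that, for $h\le2\delta$, the zeros of $S_h$ are simple, constant in number and bounded away from $\partial I$. Unless stated otherwise, estimates are uniform in $h\in[\eta/2,2\delta]$.

*Step 1: the signal.* Put $M_h=|S_h|+|S_h'|/T$ and $D(h)=\min_{\bar I}M_h>0$. Since $h^2T\ge1$, lemma 5 gives

$$|S_h''|+|S_h'''|/T\le CTh^{-2}M_h\le CT^{3/2}M_h\quad\text{on }J. \tag{12}$$

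This has three consequences.

(a) Since $\partial S_h/\partial(h^2)=S_h''/2$, we have $|\partial\log M_h/\partial(h^2)|\le CT/h^2=o(T^2)$. Integration from $\delta$ yields $\log D(h)=O(T\log T)$.

(b) If $|h'^2-h^2|=O(\tau^2)$, then $|S_{h'}-S_h|+|S_{h'}'-S_h'|/T=o(M_h)$ pointwise, because $\tau^2T^{3/2}\to0$.

(c) By Gronwall's inequality there are $R_n\to\infty$, $R_n=o(T)$, such that uniformly in $x\in\bar I$

$$S_h(x+u/T)=S_h(x)+uS_h'(x)/T+o(M_h(x))\quad\text{in }C^1[-2R_n,2R_n].$$

In particular, the zeros of $S_h$ in $I$ are more than $2R_n/T$ apart. At points of $\bar I$ at distance at least $R_n/T$ from them we have $|S_h|\sim M_h$, since otherwise the expansion would produce a zero within $O(1/T)$. This applies to the end points of $I$.

*Step 2: the noise.* Put $W_n=\sqrt n(\Phi_n-\Phi_g)$ and

$$A(h)=\frac1{\pi\sqrt n}\int_0^Tte^{(\sigma^2-h^2)t^2/2}\,dt.$$

The normalized integrand defines a probability measure $P_h$ on $[0,T]$ with density at most $CTe^{-cT(T-t)}$. We have

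$$\log A(h)=(\eta^2-h^2)T^2/2+O(1),\qquad\partial\log A/\partial(h^2)\sim-T^2/2,$$

$$\hat f_h'(x)-E\hat f_h'(x)=A(h)\operatorname{Re}\int(-i)e^{-itx}W_n(t)\,P_h(dt).$$

Now $E|W_n(t)-W_n(T)|^2\le E|e^{i(T-t)Y}-1|^2$, which tends to zero as $T-t\to0$. Hence the last integral equals $\zeta_ne^{-iTx}+o_P(1)$ with $\zeta_n=-iW_n(T)$, uniformly in $h$ and $x\in\bar I$. The corresponding statement holds for the derivative divided by $T$.

The truncation error $E\hat f_h'-S_h$, and its derivative divided by $T$, are $O(Te^{-h^2T^2/2})=o(A(h))$. We conclude that

$$\hat f_h'(x)=S_h(x)+A(h)\operatorname{Re}(\zeta_ne^{-iTx})+\mathcal R_h(x),\qquad|\mathcal R_h|+|\mathcal R_h'|/T\le o_P(1)\,(A(h)+M_h). \tag{13}$$

Since $\Phi_g(T)$ and $\Phi_g(2T)$ tend to zero, $\zeta_n$ converges in distribution to a standard circular complex normal variable $\zeta$.

The resampling distributions are almost surely tight, and their characteristic functions at $T$ and $2T$ tend to zero. The same argument therefore applies to $\hat f_h^{*\prime}-E^*\hat f_h^{*\prime}$. Put $\tilde h^2=h^2+\tau^2$. The inherited noise in (1) has size $A(\tilde h)\le Ce^{-\tau^2T^2/2}A(h)=o(A(h))$, and (b) allows us to replace $S_{\tilde h}$ by $S_h$. Thus, for $h\in[\eta/2,\delta]$, $\hat f_h^{*\prime}$ satisfies (13) *with the same signal*, and with a variable $\zeta_n^*$ which also converges to $\zeta$.

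For fixed small $h>0$, the same formulas give

$$\|\hat f_h'-S_h\|_\infty+\|\hat f_h^{*\prime}-S_{\tilde h}\|_\infty=O_P(n^{-c}). \tag{14}$$

This is condition 2 of lemma 2.

*Step 3: counting modes.* By (a), $\log(A/D)$ is strictly decreasing and equals $(\eta^2-h^2)T^2/2+O(T\log T)$. Since $\eta^2T^2\asymp T^{3/2}$, there is a unique $h_n$ with $A(h_n)=D(h_n)=:D_n$, and $h_n/\eta\to1$. Put $h(s)^2=h_n^2+2s/T^2$. Then $A(h(s))\sim e^{-s}D_n$, and by (b) we may replace $S_{h(s)}$ by $S=S_{h_n}$ in (13).

Let $z_1,\dots,z_d$ be the zeros of $S$ in $I$, where $d=0$ is allowed. Let $m\le j$ be the number of downcrossings among them. Let $B_n$ be the set of points of $\bar I$ at distance at least $R_n/T$ from all $z_i$. Every subsequence has a further one along which

$$\frac{D_n}{\min_{B_n}|S|}\to b_0\in[0,1],\qquad\frac{TD_ne^{-iTz_i}}{S'(z_i)}\to b_i\in\mathbb C.$$

By (c) and the definition of $D_n$, we have $\max_{0\le i\le d}|b_i|=1$. Using Skorokhod's representation, we may suppose that $\zeta_n\to\zeta$ and that the $o_P(1)$ terms vanish almost surely. There are two cases, apart from a null event.

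Suppose that $b_0|\zeta|>e^s$. Near the minimizer of $|S|$ on $B_n$, the estimator $\hat f'_{h(s)}$ is, by (c) and (13), approximately a constant plus a sinusoid of larger amplitude. Hence $N_n(h(s))\to\infty$.

Suppose that $b_0|\zeta|<e^s$. Then $\hat f'_{h(s)}$ has no zero in $B_n$. For $|u|\le R_n$,

$$\frac{T}{S'(z_i)}\hat f'_{h(s)}(z_i+u/T)=u+e^{-s}\operatorname{Re}(b_i\zeta e^{-iu})+o(1+|u|),$$

and the derivatives converge locally uniformly. By lemma 3, eventually

$$N_n(h(s))=m+\sum_{i=1}^d\#\{v\in\mathcal V(b_i\zeta):v>e^s\}.$$

On $\partial I$ we have $|S_h|\sim M_h$, and $M_h/A(h)$ increases in $h$ by (a). So (13) shows that $\hat f_h'\ne0$ on $\partial I$ for $h(s)\le h\le\delta$, and lemma 2 applies.

Let $V$ be the maximum of $b_0|\zeta|$ and the $(j-m+1)$th largest entry of the lists $\mathcal V(b_i\zeta)$, the latter being zero if $d=0$. We have shown that $P(H_n>h(s))\to P(V>e^s)$. The variable $V$ is positive and homogeneous of degree one in $\zeta$. In particular, $H_n/\eta\to1$.

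The constants $b_i$ are deterministic, and the argument used only (13) and (14). Hence $P^*(H_n^*>h(s))$ has the same limit. Lemma 4 with $\kappa=1$ gives $P(p_n\le\alpha)\to\alpha$ along the subsequence, and therefore along the whole sequence. ∎

## 5. Power

Both tests are consistent against fixed alternatives whose modes do not cross the boundary of $I$ under smoothing.

**Theorem 3.** *Consider the test of theorem 1 under assumption 1, or the test of theorem 2 under normal errors. Suppose that $f_h'\ne0$ on $\partial I$ for $0<h\le2\bar h$, and that $f_h$ has more than $j$ modes in $I$ for some $h\le\bar h$. Then $p_n\to0$ in probability.*

**Proof.** Let $h_0>0$ be the supremum of those $h\le2\bar h$ for which $f_h$ has more than $j$ modes in $I$. As in (14), the first two derivatives of $\hat f_h-f_h$ and of $\hat f^*_h-f_{\sqrt{h^2+\tau^2}}$ are $O_P(n^{-c})$, uniformly for $h$ bounded away from zero. If $h_0>\bar h$, then $H_n=\bar h$ and $p_n=0$ with probability tending to one.

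Let $h_0\le\bar h$. By (S3), $N_n$ and $N_n^*$ are monotone on $[h_0/2,\bar h]$ with probability tending to one. By (S2) and Łojasiewicz's inequality, $|f_h'|+|f_h''|\ge c|h-h_0|^C$ on $\bar I$ for $h$ near $h_0$. Put $\rho_n=1/\log n$. Perturbations of order $n^{-c}$ then leave the number of modes at $h^2=h_0^2\pm\rho_n$ unchanged, and so $|H_n^2-h_0^2|\le\rho_n$ with probability tending to one.

For the test of theorem 2, put $h_1^2=h_0^2+\rho_n-\tau^2$ and note that $\rho_n=o(\tau^2)$. For the test of theorem 1, fix $h_1\in(h_0/2,h_0)$ such that $f'_{\sqrt{h_1^2+h_0^2}}$ has only simple zeros in $\bar I$. In both cases $N_n^*(h_1)\le j$ and $h_1<H_n$ with probability tending to one. Hence $H_n^*\le h_1<H_n$. ∎

The mechanism which produces the exact level also limits the power.

**Example 1** (continued). Let $f$ satisfy assumption 2 with $k=1$. Choose a non-zero $\chi\in C_c^\infty(I)$, symmetric about some $x_0$, with $0\le\chi\le f$. Consider the densities

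$$f^{[n]}(x)=f(x)+\chi(x)\sin(\xi_n(x-x_0)),\qquad\xi_n^\gamma=\frac{\log n}{4b}.$$

Their number of modes in $I$ tends to infinity. *Nevertheless, the power of Silverman's test against $f^{[n]}$ tends to $\alpha$.*

Indeed, $\xi_n\asymp\omega_n$ and $h_n^2\xi_n^2\asymp\log n$. Splitting the Fourier integral at $|t|=\xi_n/2$ shows that each derivative of $(f^{[n]}-f)*\phi_h$ is $O(\omega_n^{-M})$ for every $M$, uniformly in $h\ge h_n/2$. Also, $f^{[n]}*\psi\to g$ uniformly. The proof of theorem 1 therefore applies unchanged.

These alternatives are easy to detect. Consider the test which rejects if

$$|\Phi_n(\xi_n)|>\tfrac14\Phi_\psi(\xi_n)\int\chi.$$

Since $\Phi_\psi(\xi_n)=n^{-1/4+o(1)}$ and $|\Phi_{f^{[n]}}(\xi_n)|\to\frac12\int\chi$, its power tends to one. A density with at most $j$ modes and bounded by $B$ satisfies $|\Phi_f(\xi_n)|\le2jB/\xi_n$. So the level of this test tends to zero, uniformly over such densities.

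## 6. Discussion

For direct observations, the signal, the noise and the resampling step all act on one scale, the bandwidth. Severe ill-posedness introduces a second and much finer scale, the wavelength of the noise. This separation makes the bootstrap consistent in theorem 1 when $k=1$. For normal errors it leaves enough room to dispense with smoothness altogether.

Exactness should not be mistaken for efficiency. In example 1 we have $\sqrt n\,\Phi_\psi(\omega_n)\to0$, and in section 4 we have $\sqrt n\,\Phi_\psi(T)\to0$. Under the hypothesis, the p-value is thus driven by frequencies at which the empirical characteristic function is essentially pure noise.

Our limits hold for fixed null densities, and we do not claim uniformity over the hypothesis. The separation of scales grows only logarithmically in example 1 and in section 4, so the accuracy for moderate samples remains to be studied. Asymmetric errors are not covered, and theorem 1 does not treat shoulders or stationary points of different orders.

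## References

[1] Ameijeiras-Alonso J, Crujeiras R M and Rodríguez-Casal A 2019 Mode testing, critical bandwidth and excess mass *TEST* **28** 900–19

[2] Angenent S 1988 The zero set of a solution of a parabolic equation *J. Reine Angew. Math.* **390** 79–96

[3] Angenent S B and Fiedler B 1988 The dynamics of rotating waves in scalar reaction diffusion equations *Trans. Am. Math. Soc.* **307** 545–68

[4] Balabdaoui F, Bissantz K, Bissantz N and Holzmann H 2010 Demonstrating single and multiple currents through the *E. coli*-SecYEG-pore: testing for the number of modes of noisy observations *J. Am. Stat. Assoc.* **105** 136–46

[5] Bissantz N and Holzmann H 2008 Statistical inference for inverse problems *Inverse Problems* **24** 034009

[6] Chaudhuri P and Marron J S 2000 Scale space view of curve estimation *Ann. Stat.* **28** 408–28

[7] Cheng M-Y and Hall P 1999 Mode testing in difficult cases *Ann. Stat.* **27** 1294–315

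[8] Hall P, Minnotte M C and Zhang C 2004 Bump hunting with non-Gaussian kernels *Ann. Stat.* **32** 2124–41

[9] Hall P and York M 2001 On the calibration of Silverman's test for multimodality *Stat. Sin.* **11** 515–36

[10] Karlin S 1968 *Total Positivity* vol 1 (Stanford, CA: Stanford University Press)

[11] Kostyshak S 2025 Flatness-robust critical bandwidth, arXiv:2504.03594

[12] Mammen E, Marron J S and Fisher N I 1992 Some asymptotics for multimodality tests based on kernel density estimates *Probab. Theory Relat. Fields* **91** 115–32

[13] Schmidt-Hieber J, Munk A and Dümbgen L 2013 Multiscale methods for shape constraints in deconvolution: confidence statements for qualitative features *Ann. Stat.* **41** 1299–328

[14] Silverman B W 1981 Using kernel density estimates to investigate multimodality *J. R. Stat. Soc. Ser.* B **43** 97–9

[15] van Es B and Gugushvili S 2008 Weak convergence of the supremum distance for supersmooth kernel deconvolution, arXiv:0802.2186

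[16] van Es A J and Uh H-W 2005 Asymptotic normality of kernel type deconvolution estimators *Scand. J. Stat.* **32** 467–83
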